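\documentclass{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\iu}{\mathrm{i}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\K}{\mathfrak{K}}
\newcommand{\Uloc}{\mathrm{U}_{\mathrm{loc}}}
\newcommand{\sing}{\operatorname{sing}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Optimal Spectral Speed Limits for Bipartite Systems]{Optimal Spectral Speed Limits for Bipartite Systems with Fast Local Unitary Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

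\begin{abstract}
We consider pure states of a closed, finite-dimensional bipartite system with $n\geq2$ singular values, a fixed coupling $H$, fast local unitary control and no ancillas.
We determine, up to universal constants, the best lower bound on the control time that depends only on the spectrum of $H$.
It is the inverse of the root mean square of the $\lfloor\log_2n\rfloor$ outermost eigenvalue differences.
In particular, the known speed limit $\pi/(4\|H\|_2)$ in terms of the Frobenius norm can be improved by a factor of order $\sqrt{\log n}$, and by no more.
For the time needed to prepare an arbitrary state from an unentangled one we find the sharp constant: its infimum over couplings of unit Frobenius norm is $(1+o(1))\frac\pi4\sqrt{\ln n}$, and a rank-one projector achieves this asymptotically.
These results hold for distinguishable, bosonic and fermionic subsystems.
In the distinguishable case we also show that the eigenvectors of any coupling with asymptotically optimal preparation time are, on weighted average, embezzling states.
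\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}

When both halves of a bipartite quantum system can be steered arbitrarily quickly, the duration of a state transfer is set by the coupling Hamiltonian $H$.
Malvetti~\cite{Mal24} showed that such a system is equivalent to a reduced control system on the $n$ singular values of the state.
He deduced that the \emph{control time} $T^\star$, which is the time needed for the hardest state transfer, satisfies\footnote{In~\cite[Prop.~3.10]{Mal24} the bound is written using $\sum_k\|E_k\|_2^2\|F_k\|_2^2$, where $H=\sum_kE_k\otimes F_k$. We read it with mutually orthogonal terms, since otherwise splitting terms makes this sum arbitrarily small. The sum then equals $\|H\|_2^2=\tr H^2$.}
\begin{equation}\label{eq:old}
T^\star\geq\frac{\pi}{4\|H\|_2}.
\end{equation}
The right-hand side depends only on the eigenvalues $\lambda_1\geq\dots\geq\lambda_N$ of $H$.
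We ask how far a bound of this kind can be improved.

The answer is governed by the quantity
\begin{equation}\label{eq:rho}
\rho=\Big(\frac1L\sum_{i=1}^L\delta_i^2\Big)^{1/2},\qquad \delta_i=\lambda_i-\lambda_{N+1-i},\qquad L=\lfloor\log_2n\rfloor .
\end{equation}
Every non-scalar coupling has $T^\star\geq0.32/\rho$, and some coupling with exactly the same spectrum has $T^\star\leq88/\rho$.
This settles the order of the best speed limit for every Schatten norm and every rank.

For the Frobenius norm we obtain more precise results.
Let the \emph{preparation time} $T^\circ\leq T^\star$ be the time needed to reach the hardest target from an unentangled state.
Then, as $n\to\infty$,
\[
\inf_{\|H\|_2=1}\frac{T^\circ(H)}{\frac\pi4\sqrt{\ln n}}=1+o(1),
\qquad
\sqrt2-o(1)\leq\inf_{\|H\|_2=1}\frac{T^\star(H)}{\frac\pi4\sqrt{\ln n}}\leq\sqrt3+o(1).
\]
We do not determine the constant in the second statement.
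For distinguishable subsystems, approaching the optimum in the first statement forces the coupling to be built from embezzling states.
These are states from which entanglement can be extracted by local unitaries with almost no disturbance~\cite{vDH03,LW14}.

The closest earlier works are~\cite{Mal24} and~\cite{MVD24}, the latter of which finds time-optimal controls for two qubits and for a class of qutrit couplings.
Lower bounds for implementing gates in general control systems are given in~\cite{WB25}.
Bounds on entangling rates~\cite{Bra07,VMV13} allow the entropy to grow at a rate of order $\|H\|_\infty\log n$, and so they give no time bound that grows with $n$.
In fact any single prescribed transfer can be done in bounded time by a suitable coupling of unit Frobenius norm.
The growth found here arises because one coupling has to serve about $\log n$ different scales of the Schmidt rank.

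Several ingredients come from elsewhere.
Averaging over nearly orthogonal states, and driving with a rank-one projector, are familiar from continuous-time search~\cite{FG98}.
Our projector uses a variant of the van Dam--Hayden state~\cite{vDH03}.
That this profile has overlap at least of order $1/\sqrt{\log n}$ with every sorted unit vector also appears in the study of transitive sets~\cite{Gre20}.
The factors $\sqrt2$ and $\sqrt3$ come from known optimal transfers in three-level systems~\cite{BCC05,BCGGJ02,KGB02}, and we rederive what we need of these.
The description of embezzlement by dilations of a distribution function follows~\cite{LSWW24}.

\subsection{Outline}

Section~\ref{sec:systems} fixes the control systems and recalls what we use from~\cite{Mal24}.
Section~\ref{sec:spectral} proves the speed limit in terms of $\rho$ and constructs a matching coupling for each spectrum (Theorem~\ref{thm:spectral}).
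Section~\ref{sec:frobenius} treats the Frobenius norm (Theorem~\ref{thm:frobenius}) and the structure of optimal couplings (Theorem~\ref{thm:embezzle}).
Two estimates related to Hardy's inequality are proved in Appendix~\ref{app:hardy}.

\section{Control Systems}\label{sec:systems}

We use a notation that covers the three kinds of subsystems at once.
The aim of this section is to turn both lower and upper bounds into statements about rotations of $\R^n$.

\subsection{Bilinear Control System}

Let $\cH$ be $\C^{d_1}\otimes\C^{d_2}$, $\mathrm{Sym}^2(\C^d)$ or $\bigwedge^2(\C^d)$, and let $n$ be $\min(d_1,d_2)$, $d$ or $\lfloor d/2\rfloor$ respectively.
We assume $n\geq2$ and put $N=\dim\cH$, so that $N\geq n\geq2L$.
The group $\Uloc$ consists of the unitaries $V\otimes W$, with $V=W$ in the last two cases.
It acts irreducibly on $\cH$.
A \emph{coupling} is a Hermitian operator $H$ on $\cH$, and its eigenvalues and Schatten norms $\|H\|_p$ always refer to this space.
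The control system is
\begin{equation}\label{eq:B}\tag{\sf B}
\ket{\dot\psi(t)}=-\iu\Big(H+\sum_ju_j(t)C_j\Big)\ket{\psi(t)},
\end{equation}
where the $\iu C_j$ generate the Lie algebra of $\Uloc$ and the $u_j$ are arbitrary real, locally integrable functions.

Define a complex-linear isometry $\C^n\to\cH$, $x\mapsto\ket x$, by $\ket{e_j}=\ket{j,j}$, or by $\ket{e_j}=(\ket{2j-1,2j}-\ket{2j,2j-1})/\sqrt2$ for fermions.
Thus $\ket{e_1}$ is a product state or a Slater determinant.
The \emph{control time} $T^\star(H)$ is the infimum of all $T$ such that~\eqref{eq:B} steers every unit vector to every other one in time at most $T$.
The \emph{preparation time} $T^\circ(H)$ is defined in the same way with the initial state fixed to $\ket{e_1}$.
Both may be infinite, in which case our lower bounds hold trivially.

Let $\cW$ be the Weyl chamber of unit vectors $\sigma\in\R^n$ with $\sigma_1\geq\dots\geq\sigma_n\geq0$.
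Every state $\psi$ lies in the orbit $\Uloc\ket\sigma$ of a unique $\sigma=\sing(\psi)\in\cW$.
Von Neumann's trace inequality gives
\begin{equation}\label{eq:vN}
|\braket{\psi|\psi'}|\leq\sing(\psi)\cdot\sing(\psi').
\end{equation}
The corners of $\cW$ are the vectors $\varphi_k=k^{-1/2}(e_1+\dots+e_k)$, and we write $\cO_k=\Uloc\ket{\varphi_k}$.
Note that $\varphi_k\cdot\varphi_l=\sqrt{k/l}$ for $k\leq l$.

\subsection{Reduced Control System}

For $U\in\Uloc$ define a real skew-symmetric $n\times n$ matrix by
\[
(\Omega_U)_{ij}=\Im\bra{e_i}U^*HU\ket{e_j}.
\]
This is the induced vector field called $-H_U$ in~\cite{Mal24}.
The \emph{reduced system} is $\dot\sigma=\Omega_{U(t)}\sigma$ with $U$ measurable.
The \emph{relaxed system} is $\dot\sigma\in\K\sigma$, where $\K$ is the convex hull of all $\Omega_U$.
Every permutation matrix and every diagonal unitary on $\C^n$ is implemented by an element of $\Uloc$.
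Hence the compact set $\K$ is invariant under conjugation by signed permutations, and averaging over signs shows $0\in\K$.

We use the following facts from~\cite[Thm.~2.10, Prop.~2.12, Rmk.~2.9]{Mal24}.
\begin{enumerate}
\item[(E1)] If $\psi(t)$ solves~\eqref{eq:B}, then $\sing(\psi(t))$ solves the reduced system.
\item[(E2)] Let $\sigma$ solve the relaxed system on $[0,T]$ with $T>0$, and let $\psi_0\in\Uloc\ket{\sigma(0)}$. Then $\Uloc\ket{\sigma(T)}$ lies in the closure of the set reachable from $\psi_0$ by~\eqref{eq:B} at time $T$.
\end{enumerate}
The closure in (E2) costs nothing when all targets are reached.

\begin{lemma}\label{lem:lift}
Let $T>0$. Suppose that the relaxed system, with signed permutations allowed at no cost, steers $\sing(\psi_0)$ to every point of $\cW$ in time at most $T$.
Then for every $\eps>0$ the system~\eqref{eq:B} steers $\psi_0$ exactly to every unit vector in time at most $T+\eps$.
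\end{lemma}

\begin{proof}
By invariance of $\K$ the signed permutations can be postponed to the end, and since $0\in\K$ we may take the time to be exactly $T$.
By (E2) the set reachable from $\psi_0$ at time $T$ is dense in the unit sphere.

The Lie algebra generated by $\iu H$ and the $\iu C_j$ is an irreducible subalgebra of $\mathfrak u(\cH)$.
Its center therefore consists of scalars, and the corresponding connected group is compact.
This group has a dense orbit, so it is transitive, and the Lie rank condition holds on the whole sphere.
We apply Krener's accessibility theorem~\cite[Ch.~3]{Jur97} to the time-reversed system.
It shows that the states which can be steered to a given target in time at most $\eps$ form a set with non-empty interior.
This set meets the dense set above.
\end{proof}

For $x,y\in\R^n$ we write $y\wedge x=yx^\top-xy^\top$.
If $x,y$ are orthonormal, this matrix rotates $x$ towards $y$ with unit speed.
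We will use that $\Im(zz^*)=y\wedge x$ for $z=x+\iu y$.

\section{Speed Limits from the Spectrum}\label{sec:spectral}

Corners of the Weyl chamber with very different ranks are nearly orthogonal in all local frames.
A coupling with few large eigenvalues cannot act strongly on all of them, so one of them is slow to reach.
We show that, up to constants, this is the only obstruction imposed by the spectrum.

\subsection{Speed Near a Corner}

Set $g_k=g_k(H)=\max_{\phi\in\cO_k}\|H\phi\|$.

\begin{lemma}\label{lem:corner}
If $T^\circ(H)<\infty$, then for all $k\leq n$ and $c\in\R$,
\[
g_k(H-c)\,T^\circ(H)\geq\arccos(k^{-1/2}).
\]
\end{lemma}

\begin{proof}
Replacing $H$ by $H-c$ does not change $\Omega_U$, so $\|\Omega_U\varphi_k\|\leq g_k(H-c)$.
Along a solution of the reduced system let $x=\varphi_k\cdot\sigma$.
Skew-symmetry gives
\[
|\dot x|=|\varphi_k\cdot\Omega_U(\sigma-x\varphi_k)|\leq g_k(H-c)\sqrt{1-x^2}.
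\]
By (E1), a transfer from $\ket{e_1}$ to $\ket{\varphi_k}$ moves $x$ from $k^{-1/2}$ to $1$.
Integrating yields the claim.
\end{proof}

\begin{proposition}\label{prop:lower}
Every non-scalar coupling satisfies $T^\circ(H)\geq\pi/(4(1+\sqrt2)\rho)$.
\end{proposition}

\begin{proof}
Choose $c\in[\lambda_{N+1-L},\lambda_L]$.
The $L$ largest eigenvalues of $(H-c)^2$ sum to at most
\[
\sum_{i=1}^L\big((\lambda_i-c)^2+(c-\lambda_{N+1-i})^2\big)\leq L\rho^2 .
\]
For $s=1,\dots,L$ let $\phi_s\in\cO_{2^s}$ attain $g_{2^s}(H-c)$.
By~\eqref{eq:vN} we have $|\braket{\phi_s|\phi_t}|\leq2^{-|s-t|/2}$.
Hence the Gram matrix of these vectors has norm at most $\sum_{t\in\mathbb Z}2^{-|t|/2}=(1+\sqrt2)^2$.
The positive operator $G=\sum_s\ket{\phi_s}\!\bra{\phi_s}$ has the same norm, and its rank is at most $L$.
Therefore
\[
\sum_{s=1}^Lg_{2^s}(H-c)^2=\tr\big((H-c)^2G\big)\leq(1+\sqrt2)^2L\rho^2 .
\]
Thus $g_k(H-c)\leq(1+\sqrt2)\rho$ for some $k\geq2$.
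Now apply Lemma~\ref{lem:corner}, noting that $\arccos(k^{-1/2})\geq\pi/4$.
\end{proof}

\subsection{A Fast Coupling with Prescribed Spectrum}

Let $\lambda_1\geq\dots\geq\lambda_N$ be given, not all equal.
We distribute the $L$ dyadic scales among the pairs $(\lambda_i,\lambda_{N+1-i})$ according to the size of $\delta_i^2$.

Put $m=2^{L-1}$, so that $2m\leq n<4m$ and $L\leq m$.
Let $A=\{1,\dots,m\}$ and $B=\{m+1,\dots,2m\}$.
For a non-empty set $J$ of coordinates, let $\beta_J$ be its indicator vector normalized to unit length.
Split $A$ into $J_1=\{1\}$ and $J_s=\{2^{s-2}+1,\dots,2^{s-1}\}$ for $2\leq s\leq L$.
If $v\in\R^A$ is non-negative and non-increasing, then its entries on $J_{s+1}$ are bounded by its mean on $J_s$.
Since $|J_{s+1}|\leq2|J_s|$, it follows that
\begin{equation}\label{eq:dyadic}
\|v\|^2\leq v_1^2+2\sum_{s<L}(\beta_{J_s}\cdot v)^2\leq3\sum_{s=1}^L(\beta_{J_s}\cdot v)^2 .
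\end{equation}

We have $\sum_{i\leq L}\lfloor2\delta_i^2/\rho^2\rfloor\geq2L-L=L$.
Hence $\{1,\dots,L\}$ can be partitioned into non-empty sets $S_i$, indexed by some $I\subseteq\{1,\dots,L\}$, with $|S_i|\leq2\delta_i^2/\rho^2$.
For $i\in I$ define
\[
a_i=|S_i|^{-1/2}\sum_{s\in S_i}\beta_{J_s}\in\R^A .
\]
These are unit vectors with disjoint supports.
Choose orthonormal vectors $b_i\in\R^B$, $i\in I$, all of whose entries are $\pm m^{-1/2}$, for instance columns of the Walsh--Hadamard matrix.

Let $H$ have the eigenvector $\ket{a_i+\iu b_i}/\sqrt2$ with eigenvalue $\lambda_i$ and the eigenvector $\ket{a_i-\iu b_i}/\sqrt2$ with eigenvalue $\lambda_{N+1-i}$, for each $i\in I$.
Complete these to an orthonormal basis of the image of $\C^n$ using vectors $\ket x$ with $x$ real, and then to an orthonormal basis of $\cH$.
Assign the remaining eigenvalues to the added vectors in any order.
The added vectors do not contribute to the imaginary parts defining $\Omega_{\mathbf 1}$, so
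\begin{equation}\label{eq:Omega}
\Omega_{\mathbf 1}=\frac12\sum_{i\in I}\delta_i\,b_i\wedge a_i .
\end{equation}

\begin{lemma}\label{lem:hub}
Let $\gamma=\rho/(4\sqrt3)$.
For this coupling, $\beta_B\wedge y\in\K$ for all $y\in\R^A$ with $\|y\|\leq\gamma$.
\end{lemma}

\begin{proof}
The set $Y=\{y\in\R^A:\beta_B\wedge y\in\K\}$ is compact, convex and invariant under signed permutations of $A$.
By separation it suffices to show $\max_{y\in Y}y\cdot v\geq\gamma$ for every non-negative, non-increasing unit vector $v\in\R^A$.

Conjugate~\eqref{eq:Omega} by a sign $\epsilon_i$ on the support of each $a_i$ and by a diagonal sign matrix $D$ on $B$.
Then average over the permutations of $B$.
This shows that
\[
\frac12\sum_{i\in I}\epsilon_i\delta_i(\beta_B\cdot Db_i)\,a_i\in Y .
\]
We choose the $\epsilon_i$ independently and uniformly, and then choose the best $D$.
We apply the Khintchine inequality $\E|\sum_i\epsilon_it_i|\geq\|t\|/\sqrt2$ of~\cite{Sza76} to each of the $m$ coordinates in $B$ and obtain
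\[
\max_{y\in Y}y\cdot v\geq\frac1{2\sqrt m}\,\E\Big\|\sum_{i\in I}\epsilon_i\delta_i(a_i\cdot v)b_i\Big\|_{\ell^1}
\geq\frac1{2\sqrt2}\Big(\sum_{i\in I}\delta_i^2(a_i\cdot v)^2\Big)^{1/2}.
\]
All $\beta_{J_s}\cdot v$ are non-negative, so~\eqref{eq:dyadic} gives
\[
\sum_{i\in I}\delta_i^2(a_i\cdot v)^2\geq\sum_{i\in I}\frac{\delta_i^2}{|S_i|}\sum_{s\in S_i}(\beta_{J_s}\cdot v)^2\geq\frac{\rho^2}6 .
\]
Together these bounds prove the lemma.
\end{proof}

\subsection{The Optimal Spectral Bound}

\begin{theorem}\label{thm:spectral}
Let $n\geq2$, let $\lambda_1\geq\dots\geq\lambda_N$ be real and not all equal, and define $\rho$ by~\eqref{eq:rho}.
Every coupling with these eigenvalues satisfies
\[
T^\star(H)\geq T^\circ(H)\geq\frac{\pi}{4(1+\sqrt2)\rho}>\frac{0.32}\rho ,
\]
and some coupling with these eigenvalues satisfies $T^\star(H)\leq16\sqrt3\,\pi/\rho<88/\rho$.
\end{theorem}

\begin{proof}
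The lower bound is Proposition~\ref{prop:lower}.
For the upper bound take the coupling constructed above.
By permutation invariance and $n\geq2m$, Lemma~\ref{lem:hub} holds for all disjoint sets $A',B'$ with $|A'|\leq m=|B'|$.
Given $\sigma$, rotate in the plane spanned by $\beta_{B'}$ and the restriction $\sigma_{A'}$, if the latter is non-zero.
A rotation by at most $\pi/2$ in a suitable direction sets $\sigma_{A'}$ to zero, adds a multiple of $\beta_{B'}$, and changes nothing else.
We call this \emph{emptying $A'$ into $B'$}.
It takes time at most $\pi/(2\gamma)$, and so does its inverse.

Starting from any unit vector, first empty $A$ into $B$.
Then split the complement of $A$ into at most three sets of size at most $m$, and empty each of them into $A$.
The result is $\pm\beta_A$.
We correct the sign if necessary and run the corresponding protocol for the target backwards.
This joins any two unit vectors in time at most $4\pi/\gamma=16\sqrt3\,\pi/\rho$, and Lemma~\ref{lem:lift} applies.
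\end{proof}

Below, $\asymp$ means equality up to universal constants, and $t_+=\max(t,0)$.

\begin{corollary}
For $n\geq2$, $1\leq p\leq\infty$ and every integer $r\geq1$,
\[
\inf\{T^\star(H):\|H\|_p\leq1,\ \operatorname{rank}H\leq r\}\asymp\frac{\sqrt L}{\min(r,L)^{(1/2-1/p)_+}} .
\]
\end{corollary}

\begin{proof}
Let $q=\min(r,L)$, and let $s_1\geq s_2\geq\dots$ be the singular values of $H$.
Since $0\leq\delta_i\leq2s_i$ for $i\leq L$, we have $L\rho^2\leq4\sum_{i\leq q}s_i^2\leq4q^{(1-2/p)_+}$.
Conversely, $L\rho^2=q^{(1-2/p)_+}$ holds for a rank-one projector if $p\leq2$, and for $q^{-1/p}$ times a projector of rank $q$ if $p\geq2$.
Now apply Theorem~\ref{thm:spectral}.
\end{proof}

Without a rank constraint the optimum thus has order $(\log n)^{1/\max(2,p)}$.
For couplings of unit operator norm, bounded control time is achievable exactly when the rank is allowed to be of order $\log n$.

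\section{Speed Limits from the Frobenius Norm}\label{sec:frobenius}

We now return to the normalization in~\eqref{eq:old} and keep track of constants.
For this we use all corners of the Weyl chamber, giving the corner $\varphi_k$ the weight $1/k$.

\subsection{Lower Bounds}

Let $h_{kl}$ be the maximum of $|\bra\phi H\ket{\phi'}|$ over $\phi\in\cO_k$ and $\phi'\in\cO_l$.

\begin{lemma}\label{lem:bessel}
Every coupling satisfies
\[
\sum_{k=1}^n\frac{g_k^2}k\leq4\|H\|_2^2,\qquad\sum_{k,l=1}^n\frac{h_{kl}^2}{kl}\leq16\|H\|_2^2 .
\]
\end{lemma}

\begin{proof}
The matrix $M_{kl}=1/\max(k,l)$ has norm at most $4$ by Lemma~\ref{lem:hardy}.
Let $\phi_k\in\cO_k$ attain $g_k$.
By~\eqref{eq:vN} the Gram matrix of the vectors $\phi_k/\sqrt k$ is dominated entrywise in modulus by $M$.
Hence $\sum_k\ket{\phi_k}\!\bra{\phi_k}/k$ has norm at most $4$, and taking the trace against $H^2$ gives the first bound.

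Let $\phi_{kl}\in\cO_k$ and $\phi'_{kl}\in\cO_l$ attain $h_{kl}$.
In the Frobenius inner product, the Gram matrix of the operators $X_{kl}=\ket{\phi_{kl}}\!\bra{\phi'_{kl}}/\sqrt{kl}$ is dominated in the same way by $M\otimes M$.
Thus $\sum_{k,l}|\tr(X_{kl}^*H)|^2\leq16\|H\|_2^2$.
\end{proof}

We have $\arccos x\geq\frac\pi2(1-x)$ on $[0,1]$, and $2\sum_{k\geq1}k^{-3/2}<6$.
So, when $T^\circ$ is finite, Lemma~\ref{lem:corner} gives
\begin{equation}\label{eq:sum}
(T^\circ)^2\sum_{k=1}^n\frac{g_k^2}k\geq\frac{\pi^2}4\sum_{k=1}^n\frac{(1-k^{-1/2})^2}k\geq\frac{\pi^2}4(\ln n-5).
\end{equation}
For the control time we gain a further factor, since both endpoints can be slow corners.

\begin{proposition}\label{prop:two}
Uniformly over couplings with $\|H\|_2=1$, we have $T^\star(H)\geq(1-o(1))\frac\pi4\sqrt{2\ln n}$ as $n\to\infty$.
\end{proposition}

\begin{proof}
Fix $\alpha>1$ and consider any sequence of such couplings with $n\to\infty$ and finite control times.
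Put $\ell_n=\sum_{k\leq n}1/k$ and $g=2\alpha/\sqrt{\ell_n}$.
Draw $k$ and $l$ independently, with probability $1/(j\ell_n)$ for the value $j$.
Lemmas~\ref{lem:bessel} and~\ref{lem:hardy} give
\[
\E g_k^2\leq4/\ell_n,\qquad\E h_{kl}\leq4/\ell_n,\qquad\E(\varphi_k\cdot\varphi_l)\leq4/\ell_n .
\]
By Markov's inequality, $g_k\leq g$ and $g_l\leq g$ hold together with probability at least $(1-\alpha^{-2})^2$.
A second use of Markov's inequality gives such a pair for which also $h:=h_{kl}$ and $c:=\varphi_k\cdot\varphi_l$ are $O_\alpha(1/\ell_n)$.
In particular $\zeta:=\sqrt{2c}+h/g$ tends to zero.

Take any transfer from $\ket{\varphi_k}$ to $\ket{\varphi_l}$ in time $T$, and let $\sigma(t)\in\cW$ be given by (E1).
Put $x=\varphi_k\cdot\sigma$, $z=\varphi_l\cdot\sigma$ and $r=\sigma-x\varphi_k-z\varphi_l$.
Then $x,z\in[0,1]$ and
\[
\|r\|^2=1-x^2-z^2+2cxz,\qquad|\dot x|,|\dot z|\leq g\|r\|+h .
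\]
The second estimate follows from $\dot x=\varphi_k\cdot\Omega_Ur+z\,\varphi_k\cdot\Omega_U\varphi_l$ and the analogous formula for $\dot z$.

Let $a(t)=\int_0^t(g\|r\|+h)$ and $\bar a=a(T)$.
Since $x(0)=z(T)=1$ and $x(T)=c$, we obtain $x\geq(1-a)_+$, $z\geq(1-\bar a+a)_+$ and $\bar a\geq1-c$.
With
\[
Q_{\bar a}(a)=\big(1-(1-a)_+^2-(1-\bar a+a)_+^2\big)_+
\]
this yields $\dot a\leq g(\sqrt{Q_{\bar a}(a)}+\zeta)$, and therefore
\[
gT\geq\int_0^{\bar a}\frac{da}{\sqrt{Q_{\bar a}(a)}+\zeta}.
\]

We claim that the lower limit of the right-hand side is at least $\pi/\sqrt2$.
If $\bar a\geq3$, the integral is at least $3/(1+\zeta)$, which suffices.
Otherwise we pass to a subsequence with $\bar a\to w\in[1,3]$.
By Fatou's lemma the lower limit is then at least $\mathcal I(w)=\int_0^wQ_w(a)^{-1/2}\,da$.
For $w\geq2$ we have $\mathcal I(w)=\pi+w-2$.
For $u\in[0,1]$, splitting the integral at $1-u$ and $1$ gives
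\[
\mathcal I(2-u)=2\arccos u+\sqrt2\arcsin\frac u{\sqrt{2-u^2}} .
\]
The derivative in $u$ is $-2\sqrt{1-u^2}/(2-u^2)\leq0$, so the minimum is $\mathcal I(1)=\pi/\sqrt2$.
This proves the claim.
Hence $T^\star\geq(1-o(1))\,\alpha^{-1}\frac\pi4\sqrt{2\ell_n}$, and $\alpha>1$ was arbitrary.
\end{proof}

\subsection{A Rank-One Coupling}

Let $\nu_j=\sqrt j-\sqrt{j-1}$ for $j\leq n$, and let $\Lambda=\|\nu\|$. Then
\[
\frac1{2\sqrt j}\leq\nu_j\leq\frac1{\sqrt j},\qquad\sum_{j\leq k}\nu_j=\sqrt k,\qquad\Lambda^2=\tfrac14\ln n+O(1).
\]
Put $\eps=\Lambda^{-2/3}$, and take $n$ large enough that $\eps<1/2$. We use the coupling
\begin{equation}\label{eq:mu}
H=\ket\mu\!\bra\mu,\qquad\mu=(\eps^{-1},\nu_2,\dots,\nu_n).
\end{equation}
Since $\eps^{-2}=\eps\Lambda^2$, we have $\|H\|_2=\|\mu\|^2\leq(1+\eps)\Lambda^2$.

Local phases give $\Im(zz^*)\in\K$ whenever $|z_j|=\mu_j$ for all $j$.
If $|w_j|\leq\mu_j$, we can choose the $z_j$ independently at random with modulus $\mu_j$ and mean $w_j$.
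Then $\E\Im(zz^*)=\Im(ww^*)$, because both diagonals vanish. Thus
\begin{equation}\label{eq:dominate}
y\wedge x\in\K\quad\text{if }x_j^2+y_j^2\leq\mu_{\pi(j)}^2\text{ for some permutation $\pi$ and all $j$.}
\end{equation}
The next lemma shows that a vanishing fraction of the weight of $\mu$ suffices to produce all directions in a given plane.
The remaining weight forms one vector through which every transfer in that plane can be routed.

\begin{lemma}\label{lem:plane}
For every two-dimensional subspace $P\subset\R^n$ there is $x\perp P$ with $\|x\|\geq(1-O(\eps))\Lambda$ such that
\[
(1-2\eps)\,y\wedge x\in\K\qquad\text{for all }y\in P\text{ with }\|y\|\leq1 .
\]
The implied constant is universal. If $e_1\in P$, then in addition $\pm\eps^{-1}e_1\wedge x\in\K$.
\end{lemma}

\begin{proof}
Let $p_j$ be the length of the projection of $e_j$ onto $P$, so that $\sum_jp_j^2=2$.
Permute the coordinates so that $p$ is non-increasing, keeping $e_1$ fixed if it lies in $P$.
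Let $S=\{j:p_j>\eps\nu_j\}$. Then $\sum_{j\in S}\nu_j^2\leq2\eps^{-2}$.
Let $x$ be a vertex of the non-empty polytope
\[
\{x\perp P:\ x_j=0\text{ for }j\in S,\quad|x_j|\leq\sqrt{1-\eps^2}\,\nu_j\text{ for }j\notin S\}.
\]
As $x\perp P$ imposes only two equations, at most two of the inequalities are strict. Hence
\[
\|x\|^2\geq(1-\eps^2)(\Lambda^2-2\eps^{-2}-2)=(1-O(\eps))\Lambda^2 .
\]
If $e_1\in P$, then $x_1=0$, and the last assertion follows from~\eqref{eq:dominate}.

Now let $y\in P$ with $\|y\|\leq1$, and put $y'=(1-2\eps)y$. Note that $|y'_j|\leq p_j$.
Let $j_1<j_2<\dots$ enumerate $S$, and let $t_1\geq t_2\geq\dots$ be the sorted values $|y'_j|$, $j\in S$.
We claim that
\begin{equation}\label{eq:major}
t_1+\dots+t_a\leq\nu_{j_1}+\dots+\nu_{j_a}\qquad\text{for all }a\leq|S| .
\end{equation}
Suppose that $a$ is the first index where this fails, and put $k=j_a$.
Then $\nu_k<t_a$.
Also $t_a\leq p_k$, since within $S$ only $j_1,\dots,j_{a-1}$ can have $|y'_j|>p_k$.
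Every $j\leq k$ outside $S$ therefore satisfies
\[
\frac\eps{\sqrt j}\geq\eps\nu_j\geq p_j\geq p_k>\nu_k\geq\frac1{2\sqrt k},
\]
that is, $\sqrt j<2\eps\sqrt k$.
By telescoping, these $\nu_j$ sum to at most $2\eps\sqrt k$.
The right-hand side of~\eqref{eq:major} is thus at least $(1-2\eps)\sqrt k$.
By Cauchy--Schwarz the left-hand side is at most $(1-2\eps)\sqrt a$.
Since $a\leq k$, this is a contradiction.

The weak majorization~\eqref{eq:major} is equivalent to the statement that the restriction $y'_S$ is a convex combination of signed permutations $v\in\R^S$ of $\nu_S$, see~\cite[Ch.~II]{Bha97}.
Outside $S$ we have $x_j^2+(y'_j)^2\leq\nu_j^2$.
As $\nu_j\leq\mu_j$ for all $j$, \eqref{eq:dominate} gives $(v+y'_{S^c})\wedge x\in\K$ for each such $v$.
Taking the convex combination yields $y'\wedge x\in\K$.
\end{proof}

\begin{theorem}\label{thm:frobenius}
Every coupling with $\|H\|_2=1$ satisfies
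\[
T^\circ(H)\geq\frac\pi4\sqrt{(\ln n-5)_+},\qquad T^\star(H)\geq(1-o(1))\frac\pi4\sqrt{2\ln n},
\]
where $o(1)\to0$ as $n\to\infty$, uniformly in $H$.
For all sufficiently large $n$ there is a rank-one orthogonal projector $\Pi$ with
\[
T^\circ(\Pi)\leq\frac\pi4\sqrt{\ln n}+O\big((\ln n)^{1/6}\big),\qquad
T^\star(\Pi)\leq\frac\pi4\sqrt{3\ln n}+O\big((\ln n)^{1/6}\big).
\]
\end{theorem}

\begin{proof}
The lower bounds follow from~\eqref{eq:sum}, Lemma~\ref{lem:bessel} and Proposition~\ref{prop:two}.

For the upper bounds take $H$ from~\eqref{eq:mu} and $\Pi=H/\|H\|_2$.
Passing from $H$ to $\Pi$ multiplies all times by $\|H\|_2\leq(1+\eps)\Lambda^2$.
By Lemma~\ref{lem:lift} we may work in the relaxed system.

To prepare $\tau\in\cW$, apply Lemma~\ref{lem:plane} to a plane containing $e_1$ and $\tau$, and put $b=x/\|x\|$.
Rotating $e_1$ to $b$ and then $b$ to $\tau$ takes time
\[
\frac\pi{2\|x\|}\Big(\eps+\frac1{1-2\eps}\Big)\leq\frac\pi{2\Lambda}(1+O(\eps)).
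\]
Hence $T^\circ(\Pi)\leq\frac\pi2\Lambda+O(\Lambda^{1/3})$, as claimed.

To join distinct $\sigma,\tau\in\cW$, write $\tau=\cos\theta\,\sigma+\sin\theta\,\sigma'$ with a unit vector $\sigma'\perp\sigma$ and $0<\theta\leq\pi/2$.
Apply Lemma~\ref{lem:plane} to $P=\operatorname{span}(\sigma,\sigma')$, and again put $b=x/\|x\|$.
Let $J=\sigma'\wedge\sigma$, $\omega=\pi-\theta$ and $\kappa=\sqrt{\pi^2-\omega^2}\leq\sqrt3\,\pi/2$.
Consider the path
\[
\xi(t)=e^{-t\omega J}\,e^{t(\kappa b+\omega\sigma')\wedge\sigma}\,\sigma,\qquad0\leq t\leq1 .
\]
The vector $\kappa b+\omega\sigma'$ is orthogonal to $\sigma$ and has length $\pi$, so $\xi(1)=-e^{-\omega J}\sigma=\tau$.
Since $Jb=0$, differentiation gives $\dot\xi=\kappa\,(b\wedge y(t))\,\xi$ with the unit vector $y(t)=e^{-t\omega J}\sigma\in P$.
The relaxed system can thus follow this path in time $\kappa/((1-2\eps)\|x\|)$.
Hence $T^\star(\Pi)\leq\frac{\sqrt3\pi}2\Lambda+O(\Lambda^{1/3})$.
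\end{proof}

\subsection{Optimal Couplings and Embezzlement}

The vector $\mu$ resembles the embezzling state of~\cite{vDH03}, and we now show that this is forced.
Assume that the subsystems are distinguishable.
Let $\chi$ be a pure state of a second finite-dimensional bipartite system.
Write $p_a$ for its non-zero squared singular values and $E(\chi)=-\sum_ap_a\ln p_a$ for its entanglement entropy.
The \emph{embezzling fidelity} $F_\chi(\psi)$ is the largest modulus of the overlap of $\psi\otimes\chi$ with a state obtained from $\psi\otimes\ket{1,1}$ by local unitaries, where each party acts jointly on its two factors.

\begin{theorem}\label{thm:embezzle}
Let $H=\sum_i\lambda_i\ket{\psi_i}\!\bra{\psi_i}$ be a spectral decomposition of a coupling of distinguishable subsystems with $\sum_i\lambda_i^2=1$.
Suppose that $T^\circ(H)\leq(1+\eta)\frac\pi4\sqrt{\ln n}$ for some $\eta\geq0$.
Then for every $\chi$,
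\[
\sum_i\lambda_i^2\big(1-F_\chi(\psi_i)\big)^2\leq\Big(1+\frac{E(\chi)}4\Big)^2\Big(8\eta+\frac{20}{\ln n}\Big).
\]
\end{theorem}

\begin{proof}
Define $\Delta(\psi)=4-\sum_{k\leq n}(\varphi_k\cdot\sing(\psi))^2/k$.
By~\eqref{eq:vN} we have $g_k^2\leq\sum_i\lambda_i^2(\varphi_k\cdot\sing(\psi_i))^2$.
Together with~\eqref{eq:sum} this gives
\[
\sum_i\lambda_i^2\Delta(\psi_i)\leq4-\sum_{k=1}^n\frac{g_k^2}k\leq4-\frac{4(1-5/\ln n)_+}{(1+\eta)^2}\leq8\eta+\frac{20}{\ln n}.
\]
Now apply Lemma~\ref{lem:stability} to each $\psi_i$.
\end{proof}

In particular, suppose that projectors $\ket{\psi_n}\!\bra{\psi_n}$ have preparation time $(1+o(1))\frac\pi4\sqrt{\ln n}$.
Then $F_\chi(\psi_n)\to1$ for every $\chi$, so $(\psi_n)$ is a universal embezzling family in the sense of~\cite{LW14}.

\appendix

\section{Relation to Hardy's Inequality}\label{app:hardy}

The constant $4$ in Lemma~\ref{lem:bessel} is the constant in Hardy's inequality.
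The first lemma below is classical~\cite[Ch.~IX]{HLP52}.
The second shows that states which nearly attain this constant are embezzling.

\begin{lemma}\label{lem:hardy}
The $n\times n$ matrix $M_{kl}=1/\max(k,l)$ has operator norm at most $4$.
\end{lemma}

\begin{proof}
For every $k$ we have
\[
\sum_lM_{kl}\,l^{-1/2}\leq\frac1k\sum_{l\leq k}l^{-1/2}+\sum_{l>k}l^{-3/2}\leq4k^{-1/2},
\]
so the Schur test applies.
\end{proof}

\begin{lemma}\label{lem:stability}
Let $\psi$ be a state of distinguishable subsystems, and let $\Delta=\Delta(\psi)$ be as in the proof of Theorem~\ref{thm:embezzle}.
Then $\Delta\geq0$, and $1-F_\chi(\psi)\leq(1+E(\chi)/4)\sqrt\Delta$ for every $\chi$.
\end{lemma}

\begin{proof}
Let $\sigma=\sing(\psi)$, padded with zeros, and put $f(t)=\sigma_{\lceil t\rceil}$ for $t>0$.
The running mean $\bar f(t)=t^{-1}\int_0^tf$ is non-increasing, and $\bar f(k)^2=(\varphi_k\cdot\sigma)^2/k$.
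Hence $\Delta\geq4-\|\bar f\|_{L^2}^2$.

The map $f\mapsto u$ given by $u(s)=e^{s/2}f(e^s)$ is an isometry onto $L^2(\R)$.
It turns the running mean into convolution with $e^{-s/2}\mathbf 1_{s>0}$, whose Fourier multiplier is $(\frac12+\iu\omega)^{-1}$.
Normalizing the Fourier transform so that $\int|\hat u|^2=1$, we obtain
\[
\Delta\geq\int\frac{16\omega^2}{1+4\omega^2}\,|\hat u(\omega)|^2\,d\omega\geq0 .
\]
The dilation $f_p(t)=\sqrt p\,f(pt)$ corresponds to a translation of $u$ by $\ln p$.
Since $(1-\cos\omega s)(1+4\omega^2)\leq\omega^2(s^2/2+8)$, it follows that
\begin{equation}\label{eq:dilate}
\|f-f_p\|_{L^2}^2=2\int\big(1-\cos(\omega\ln p)\big)|\hat u(\omega)|^2\,d\omega\leq\Big(1+\frac{|\ln p|}4\Big)^2\Delta .
\end{equation}

Let $\tilde f$ be the step function built in the same way from the sorted singular values of $\psi\otimes\chi$.
By~\eqref{eq:vN}, with equality for aligned Schmidt bases, $F_\chi(\psi)=\int f\tilde f$.
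For a non-negative, non-increasing function $G$ let $D_G(y)$ be the length of $\{t>0:G(t)>y\}$.
Any two such functions satisfy $\|G-G'\|_{L^1}=\|D_G-D_{G'}\|_{L^1}$, as both sides are the area between the graphs.
Counting singular values gives
\[
D_{\tilde f^2}(y)=\sum_aD_{f^2}(y/p_a)=\sum_ap_aD_{f_{p_a}^2}(y).
\]
Consequently
\[
2\big(1-F_\chi(\psi)\big)=\|f-\tilde f\|_{L^2}^2\leq\|f^2-\tilde f^2\|_{L^1}
\leq\sum_ap_a\|f^2-f_{p_a}^2\|_{L^1}\leq2\sum_ap_a\|f-f_{p_a}\|_{L^2}.
\]
By~\eqref{eq:dilate} the last expression is at most $2(1+E(\chi)/4)\sqrt\Delta$.
\end{proof}

\end{document}
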